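\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathcal{M}}

\title{Nearly Horizon-Free Reinforcement Learning Is Impossible\\ under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-homogeneous tabular MDP with total reward at most $1$, the number of episodes needed for learning is at most polylogarithmic in the horizon $H$. We show that this fails when the state is hidden, even if the numbers of states, actions and observations are constants. Specifically:
\begin{itemize}[leftmargin=*]
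\item For every $\gamma>0$, we construct time-homogeneous POMDPs of fixed size, with one unknown real parameter, on which every learner needs more than $\exp\big((\log H)^{1/2-\gamma}\big)$ episodes. The optimal value is at least $0.99$, while the learner obtains at most $0.01$. The bound holds for online exploration, and hence for every design of an offline dataset.
\item If the learner only competes with controllers that have $M$ memory states, then $(M\log H)^{O(1)}$ episodes suffice for all POMDPs of a fixed size, with logging policies chosen in advance.
\end{itemize}
To our knowledge, this is the first super-polylogarithmic horizon lower bound for online learning in a tabular model of fixed size. The proof builds a finite-state environment that uses the agent's memory to check a long password, while keeping that password secret from the agent.
\end{abstract}

\section{Introduction}

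Long horizons are often blamed for the cost of reinforcement learning (RL). Jiang and Agarwal \cite{ja} asked whether the horizon $H$ still matters once the total reward is normalized to $1$ and data are counted in episodes. For time-homogeneous Markov decision processes (MDPs), it hardly does. A number of episodes polylogarithmic in $H$ suffices online \cite{wdyk,zjd21}. Ren, Li, Dai, Du and Sanghavi \cite{ren} proved such \emph{nearly horizon-free} bounds for offline evaluation and optimization, and asked whether they extend to more general models.

These results assume that the state is observed. In medicine, dialogue and other applications of offline RL it usually is not, and the standard model is a partially observable MDP (POMDP). Learning a POMDP can take exponentially many episodes \cite{kal}. However, the hard instances are combination locks that use new states for each symbol of the password. Written as time-homogeneous models, they have $\Omega(H)$ states, so they do not separate the cost of the horizon from the cost of the model's size.

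A time-homogeneous POMDP of fixed size has a fixed number of parameters, and each matters only to precision $1/\mathrm{poly}(H)$. There are thus only $O(\log H)$ bits to learn. This suggests the following question:
\begin{center}
\emph{Can every POMDP of a fixed size be learned from $\mathrm{polylog}(H)$ episodes?}
\end{center}
We answer it in the negative, even if the degree of the polylogarithm may depend arbitrarily on the size.
\begin{itemize}[leftmargin=*]
\item Policy optimization can require $\exp\big((\log H)^{1/2-\gamma}\big)$ episodes at a size that depends only on $\gamma$ (Theorem~\ref{thm:opt}). The same bound holds for offline policy evaluation, whichever way the data were collected (Theorem~\ref{thm:eval}).
\item Competing with controllers that have $\mathrm{polylog}(H)$ memory states is nearly horizon-free at every fixed size (Theorem~\ref{thm:memory}). So the obstruction can occur only when good policies need much more memory than the environment has.
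\end{itemize}

\paragraph{Technique Overview.}
We hide an $n$-bit password in the digits of the bias of one coin. The environment should pay only an agent who knows the password. It cannot check the password alone, because a machine with constantly many states detects only inverse-polylogarithmic changes in a bias \cite{bv}. The agent could count tosses on its behalf, but showing the tosses would reveal the password.

We therefore hide rare runs of the real coin among many runs of decoy coins. The agent must decode the decoys correctly, so it also decodes the real coin without knowing when it does so. A convincing decoy for digit $j$ needs the first $j-1$ digits, and the agent has to supply them. It could supply a wrong prefix to make the real coin stand out. To prevent this, each supplied digit may be challenged and tested in turn, and tests of earlier digits use the real coin far more often. An agent who lies is then disqualified, without being told, long before the lie yields information.

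The $n$ test rates are separated by factors $e^{\widetilde O(n)}$, which leads to $\log H\approx n^2$. The remaining bookkeeping needs a few counters. The agent stores them, and the environment audits them through rare events.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:memory} the upper bound for finite memory. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

We discuss horizon-free RL, learning in POMDPs, and the work on finite automata from which we borrow. Table~\ref{tab:comparison} summarizes the closest bounds.

\begin{table}[h]
\centering\small
\caption{Dependence of the number of episodes on $H$, at constant accuracy and total reward at most $1$.}
\label{tab:comparison}
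\begin{tabular}{c|c|c|c}
\toprule
Analysis & Setting & States & Episodes\\
\midrule
\cite{wdyk,zjd21} & MDP, online & fixed & $\mathrm{polylog}(H)$\\
\cite{ren} & MDP, offline with coverage & fixed & $\mathrm{polylog}(H)$\\
\cite{lwy,zjd22,zzfd} & MDP, online & fixed & $O(1)$\\
\cite{lcsj,cbm} & Revealing POMDP, online & fixed per step & $\mathrm{poly}(H)$\\
\cite{kal} & POMDP, online & $\Theta(H)$ & $\geq \exp(\Omega(H))$\\
Theorem~\ref{thm:opt} & POMDP, online & fixed & $\geq\exp((\log H)^{1/2-\gamma})$\\
Theorem~\ref{thm:memory} & POMDP, $M$-state controllers & fixed & $(M\log H)^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Horizon-Free Reinforcement Learning.}
After the polylogarithmic bounds of \cite{wdyk,zjd21,ren}, Li, Wang and Yang \cite{lwy} removed the dependence on $H$ altogether for tabular MDPs. Zhang, Ji and Du \cite{zjd22} did so with polynomial dependence on the size, and Zhou et al.\ \cite{zzfd} obtained the optimal leading term of the regret up to logarithms. All of these results require observed states.

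\paragraph{Learning in POMDPs.}
Revealing and stability conditions give bounds polynomial in $H$, both online \cite{lcsj,cbm} and offline \cite{zj}. Recent exponential lower bounds for offline evaluation \cite{jajoo,luo} concern data from a particular history-dependent logging policy. Our bound lets the learner choose every logging policy adaptively, and keeps the total number of states fixed.

\paragraph{Finite Automata and Interactive Proofs.}
Several of our components are classical. Turning a string of digits into a probability is due to Rabin \cite{rabin}. Comparing unary numbers through competing rare events is due to Freivalds \cite{freivalds}. That idea underlies the power of finite-state verifiers \cite{cl,ds} and the undecidability of POMDP planning \cite{mhc}. Asking a prover to recover a hidden random bit goes back to \cite{gmw}, and hiding a query from the party who answers it to \cite{afk}. Our final likelihood calculation resembles the square-root law of covert communication \cite{bgt}. The new ingredient is the hierarchy of challenges, which protects the secret against an adaptive agent although the environment cannot store even the agent's guess.

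\section{Problem Setup}\label{sec:setup}

\paragraph{Notation:}
We write $\TV$ for total variation distance and $\log$ for the natural logarithm. For a word $x$, the prefixes of lengths $j-1$ and $j$ are $x_{<j}$ and $x_{\le j}$.

\subsection{Partially Observable Markov Decision Process}

A time-homogeneous POMDP is a tuple $\M=(\mathcal S,\mathcal A,\mathcal O,P,r,\mu)$. Its \emph{size} is $\max\{|\mathcal S|,|\mathcal A|,|\mathcal O|\}$. An episode starts in a hidden state $s_1\sim\mu$. At step $h=1,\dots,H$, the agent chooses an action $a_h$, and the environment draws $(o_h,s_{h+1})\sim P(\cdot,\cdot\mid s_h,a_h)$. The agent sees $o_h$ and earns $r(o_h)$, where $r:\mathcal O\to[0,1]$ is known. Adding the last observation to the state gives the usual form with an emission matrix.

A policy $\pi$ chooses actions, possibly at random, from the visible history. Its value is $v^\pi=\E^\pi\sum_h r(o_h)$. We use the normalization of \cite{ja,wdyk,ren}.

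\begin{assumption}[Bounded Total Reward]\label{ass:reward}
Under every policy, $\sum_{h=1}^H r(o_h)\le1$ almost surely.
\end{assumption}

\subsection{Online and Offline Reinforcement Learning}

A \emph{collection scheme} runs $K$ episodes and chooses the policy of each one from the earlier data and its own randomness. It may know the family of possible environments, but not which member it faces. Offline data from logging policies fixed in advance are a special case. In \emph{policy optimization}, a learner runs a collection scheme and outputs a policy $\hat\pi$. In \emph{offline policy evaluation}, a target policy $\pi$ is given after the data have been collected, and the task is to estimate $v^\pi$.

\section{Policy Optimization and Evaluation}\label{sec:lower}

We first describe the environment as a program. We then state the lower bounds and explain how the program becomes a POMDP of fixed size.

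\subsection{The Hard Instance}\label{sec:instance}

The password is $\theta\in\{0,1\}^n$. Put
\[
k=n^3,\qquad B=n^4,\qquad T=8nkB^{2n},\qquad \Lambda=T^2,\qquad w=H^{-2/3},\qquad \omega=w\Lambda^{-n-1}.
\]
For a binary word $x$, let $p(x)=\frac12+\sum_i x_iB^{-i}$. The program depends on $\theta$ only through the number $p(\theta)$. It starts \emph{alive} and repeats the following epoch until it stops.

\paragraph{Epoch.}
\begin{enumerate}[nosep]
\item If the machine is alive, secretly mark the epoch as \emph{graded} with probability $w$.
\item For $j=1,\dots,n$, read a bit $c_j$ from the agent and run $\textsc{Round}(j,c_j)$. The word $c$ is the \emph{claim}.
\item If the epoch is graded and one of its rounds failed, the machine secretly dies.
\item With probability $\omega$, stop. On stopping, pay $1$ if the machine is alive and $0$ otherwise.
\end{enumerate}

\paragraph{\textsc{Round}$(j,b)$, a round of level $j$.}
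\begin{enumerate}[nosep]
\item If the epoch is graded, then with probability $\Lambda^{-j}$ secretly make the round \emph{real} and set $z=b$. In all other cases the round is a \emph{decoy}, and $z$ is a secret uniform bit.
\item Repeat until $k$ ticks have been announced:
\begin{enumerate}[nosep]
\item For $i=1,\dots,j-1$, read a digit $x_i\in\{0,1\}$. After each digit, announce a \emph{challenge} with probability $1/T$. A challenge abandons this round and replaces it by $\textsc{Round}(i,x_i)$.
\item Show a coin toss, with bias $p(\theta)$ in a real round and $p(x_1\cdots x_{j-1}z)$ in a decoy.
\item Announce a tick with probability $B^{-2j}$.
\end{enumerate}
\item Read an answer $\hat z$. The round secretly \emph{fails} if $\hat z\neq z$.
\end{enumerate}

\medskip
A dead machine keeps running, with all epochs ungraded. Challenges lower the level, so an epoch has at most $n^2$ rounds. Exactly $n$ of them reach an answer.

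\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:opt}
For every $\gamma\in(0,1/2)$ there are constants $S$ and $H_0$ with the following property. For each $H\ge H_0$ there is a finite family $\{\M_\theta\}$ of time-homogeneous POMDPs of size at most $S$, satisfying Assumption~\ref{ass:reward}, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item each $\M_\theta$ has a policy $\pi_\theta$ with $v_\theta^{\pi_\theta}\ge0.99$;
\item for every learner that uses $K\le\exp\big((\log H)^{1/2-\gamma}\big)$ episodes, some $\theta$ has $\E\,v_\theta^{\hat\pi}\le0.01$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:eval}
For the same family and the same $K$, and for every collection scheme, there are a target policy $\pi$ and two instances $\theta,\theta'$ such that $v_\theta^\pi\ge0.99$ and $v_{\theta'}^\pi\le0.01$, while the two laws of the dataset are within $0.01$ in total variation.
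\end{theorem}

\paragraph{Remark}
Theorem~\ref{thm:opt} excludes every bound of the form $f(S,\epsilon)(\log H)^{g(S,\epsilon)}$ for finding an $\epsilon$-optimal policy. It is information-theoretic. If the hidden state were shown, the same instances could be learned from a number of episodes independent of $H$ \cite{lwy}.

\paragraph{Remark}
The transition probabilities depend on $H$, as they do in the lower bounds of \cite{ren}. The state space does not. We have not tried to make $S$ or $H_0$ small.

\subsection{Proof Sketch}

The full proof is in Appendix~\ref{app:main}. Its core concerns one epoch of the program. A \emph{strategy} chooses each input bit from the earlier outputs of the epoch and from independent private randomness. Its \emph{view} consists of that randomness and all outputs, including the stop signal but not the payment. Let $\PP_0$ and $\PP_1$ be the laws of an ungraded and a graded epoch.

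A digit $x_i$ is \emph{wrong} if $x_i\ne\theta_i$. In a round of level $j$, let $\ell_t$ be the likelihood ratio of the first $t$ tosses under bias $p(\theta)$ against bias $p(\theta_{\le j})$. The round is \emph{spoiled} if a wrong digit is submitted or $\ell_t$ leaves $[1/2,2]$. Let $X$ be the event that some real round is spoiled, and let $F$ be the number of failed rounds.

\begin{lemma}[One Epoch]\label{lem:epoch}
Let $n$ be large and $\zeta=2(8/9)^k$. For every $\theta$, every strategy and every event $E$ determined by the view,
\begin{align}
\tfrac12\PP_0(E)\le\PP_1(E\setminus X)&\le2\PP_0(E),\label{eq:mask}\\
\PP_1(X)&\le\frac{48}{T}\,\E_1F+n^2\zeta,\label{eq:leak}\\
\PP_1(c\ne\theta)&\le4\Lambda^n\,\E_1F.\label{eq:claim}
\end{align}
\end{lemma}

A failure in a graded epoch kills the machine, and the machine dies only once. Hence \eqref{eq:leak} makes $X$ unlikely over the whole episode. Outside $X$, \eqref{eq:mask} shows that each epoch changes the likelihood of the trajectory by $O(w)$. These changes add up to only $O(w\sqrt H)$, so the agent learns almost nothing. Finally, by \eqref{eq:claim}, wrong claims kill the machine within about $\Lambda^n/w$ epochs. Payment takes about $\Lambda^{n+1}/w$ epochs, so it requires a correct guess.

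The program's secret variables take constantly many values, but its public loop counters do not. We let the agent report the counters and audit the reports. An audit cannot stop every lie. It does limit the expected number of lies to $1/(wT)$, and since the agent cannot recognize graded epochs, its lies are unlikely to hit one.

\section{Extensions to Finite-Memory Policies}\label{sec:memory}

The policy $\pi_\theta$ counts a large number of tosses. We now show that every such lower bound must rely on policies with large memory.

\begin{definition}[Finite-State Controller]
A controller with $M$ memory states starts in a fixed memory state $q_1$. It draws $a_h$ from a law depending on $q_h$, and $q_{h+1}$ from a law depending on $(q_h,a_h,o_h)$. Neither law depends on $h$. The set of these controllers is $\Pi_M$.
\end{definition}

\begin{theorem}\label{thm:memory}
Fix $\mathcal S,\mathcal A,\mathcal O$ of cardinality at most $S$, and fix $r$, $H$, $M$ and $\epsilon,\delta\in(0,1)$. There is a list of
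\[
L\le\Big(\frac{CSM}{\epsilon}\log\frac{2SH}{\epsilon}\Big)^{2S^4}
\]
controllers, with $C$ an absolute constant, that has the following property. In any POMDP satisfying Assumption~\ref{ass:reward}, log $\lceil8\epsilon^{-2}\log(2L/\delta)\rceil$ episodes of each controller, and let $\hat\pi$ have the best average return. Then $v^{\hat\pi}\ge\max_{\pi\in\Pi_M}v^\pi-\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:memory}, is a finite-horizon analogue of the relative perturbation bounds of \cite{ocinneide,solan}.

\paragraph{Remark}
The policies $\pi_\theta$ lie in $\Pi_M$ for $M=T^3=e^{O(n\log n)}$, and the proof of Theorem~\ref{thm:opt} shows that $\Omega(2^n)$ episodes are needed. This is $M^{\Omega(1/\log\log M)}$. Thus the polynomial dependence on $M$ in Theorem~\ref{thm:memory} cannot be made polylogarithmic.

\section{Conclusion}\label{sec:conclusion}

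Time homogeneity and bounded total reward make tabular MDPs nearly horizon-free. They do not do so for POMDPs, even at fixed size and with one unknown parameter. The guarantee returns when the learner competes only with policies of small memory.

We do not prove a matching upper bound for unrestricted policies. In particular, our lower bound is subpolynomial. It remains open whether $H^{o(1)}$ episodes always suffice at fixed size, and whether $1/2$ is the best exponent in Theorem~\ref{thm:opt}.

\appendix

\section{Proof of the Main Theorems}\label{app:main}

Let $d=\lceil1/\gamma\rceil$ and $\kappa=12d+5$. For an integer $m\geq 1$, set $n=(m+1)^d$ and $\lambda=\Lambda^{n+3}$. Choose the largest $m$ with
\begin{equation}\label{eq:choice}
\lambda^{\kappa m+3}\le H^{1/3},
\end{equation}
and put $\eta=\omega/T^3$. Throughout, $H$, and hence $m$, is sufficiently large in terms of $d$.

Since $\log\lambda=O(n^2\log n)$, the maximality of $m$ gives $\log H=O_d(mn^2\log n)$, which is at most $n^{2+2/d}$. Therefore
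\begin{equation}\label{eq:n}
n\ge(\log H)^{1/2-\gamma/2}.
\end{equation}
The definitions also give
\begin{equation}\label{eq:small}
n^2\zeta\,\frac w\omega\le\frac1T,\qquad w^2H\le\frac1{T^2},\qquad \eta\lambda=wT,\qquad \eta\lambda^{m+1}\le1 .
\end{equation}
For the first inequality, note that $w/\omega=e^{O(n^2\log n)}$ and $\zeta=e^{-\Omega(n^3)}$.

\subsection{The Finite-State Implementation}

\paragraph{From the program to counters.}
The program uses four public integer registers: the outer index, the current level, a loop index and the number of ticks. Each is at most $k=(m+1)^{3d}$. Store each in base $m+1$ with $3d+1$ digits, and add one scratch counter. This gives $\kappa$ counters with values in $\{0,\dots,m\}$, all zero at the start of an epoch.

Allow the program to change each counter by $0$ or $\pm1$, and to read \emph{flags} saying whether it equals $0$ and whether it equals $m$. Registers can then be cleared, incremented, copied and compared digit by digit in $O_d(m)$ instructions. A register that counts upward reaches $n$ or $k$ when one specified digit becomes nonzero.

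The secret variables are constantly many bits and one ternary variable. An event of probability $\Lambda^{-j}$ or $B^{-2j}$ is the conjunction of $j$ tosses of a fixed coin. The decoy toss is generated as its digits are read:
\begin{itemize}[nosep]
\item Start the ternary variable at $1$ with probability $1/2$, at ``pending'' with probability $1/(B-1)$, and at $0$ otherwise.
\item For each of $x_1,\dots,x_{j-1},z$, replace ``pending'' by that digit with probability $1-1/B$.
\item At the end, replace ``pending'' by $0$.
\end{itemize}
Digit $i$ is selected with probability $B^{-i}$, so the bias is $p(x_1\cdots x_{j-1}z)$.

The resulting flow chart depends only on $d$. An instruction reads the flags and one input bit, which it may ignore. It updates the secret variables, shows an output, and chooses the counter increments and the next instruction. The last two choices depend only on public information. In particular, the same loops run in graded and ungraded epochs, and in real and decoy rounds.

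\paragraph{From counters to a POMDP.}
The POMDP $\M_\theta$ does not store the counters. For each counter it has two actions, the \emph{letters} $u$ and $\bar u$, with $\bar{\bar u}=u$. Two further actions, \textsf{enter-0} and \textsf{enter-1}, supply the input bit.

A \emph{frame} is the string of letters typed since the last \textsf{enter}. Let $f_u$ count the letter $u$ in it, and let $|f|$ be its length. A \emph{truthful} frame has $f_u$ equal to the value of the counter and $f_{\bar u}=m-f_u$, for every counter. The machine reads the flags from which letters are absent.

Let $f'$ be the previously executed frame of the epoch. Let $\Delta_u$ be the increment chosen at that instruction, with $\Delta_{\bar u}=-\Delta_u$. For each of the $2\kappa$ letters define
\[
t_u=f_u+f'_{\bar u}-\Delta_u .
\]
If no frame of the epoch has been executed yet, set $t_{\bar u}=f_{\bar u}$ for the barred letters and $t_u=\infty$ for the others. On \textsf{enter}, the machine does the following.
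\begin{enumerate}[nosep]
\item It \emph{ejects} the agent with probability $\eta\lambda^{-\kappa m}$.
\item Otherwise it accepts the frame with probability $\lambda^{-|f|}$. If it does not accept, it shows \textsf{retry} and discards the frame.
\item If it accepts, then independently for each letter $u$ it ejects the agent with probability $\eta\lambda^{m-t_u}$.
\item If it has accepted and not ejected, it executes one instruction and shows the output.
\end{enumerate}
Ejection is visible. Ejection and stopping both lead to an absorbing state with no further reward, so Assumption~\ref{ass:reward} holds.

These probabilities need only finitely many states. A hidden bit that survives each occurrence of $u$ with probability $1/\lambda$ is still set at the end of the frame with probability $\lambda^{-f_u}$. Keep one such bit for the length and two independent ones for each letter. One of the two is used now, and the other is saved for the next accepted frame. Step 3 uses the factorization
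\[
\eta\lambda^{m-t_u}=\big(\eta\lambda^{m+\Delta_u}\big)\,\lambda^{-f_u}\,\lambda^{-f'_{\bar u}},
\]
whose first factor is at most $1$ by \eqref{eq:small}. Each hidden bit is used at most once and has no effect before it is used. So the stated probabilities hold conditionally on the visible history and the program's secret variables. The size of $\M_\theta$ depends only on $d$.

A \emph{violation} is an executed frame with $|f|>\kappa m$, or with $t_u<m$ for some letter $u$.

\begin{lemma}[Counter Audit]\label{lem:audit}
In each epoch, all frames executed before the first violation are truthful. Under any policy, the expected number of violations is at most $1/(wT)$. An agent who is always truthful spends at most $(\kappa m+1)\lambda^{\kappa m}$ steps per instruction in expectation, and is ejected with probability at most $(2\kappa+1)\eta$ per instruction.
\end{lemma}

After a violation, the machine follows its flow chart with possibly incorrect flags. Three properties hold whatever the flags are. Each epoch draws its grading bit once. Each completed epoch tosses the stopping coin. An ungraded epoch neither uses $p(\theta)$ nor kills the machine, and apart from the payment its outputs do not depend on whether the machine is alive.

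\subsection{Proof of Theorem~\ref{thm:opt}(i)}

The policy $\pi_\theta$ types truthful frames, claims $\theta$, and supplies correct digits. In a round of level $j$ it averages the first $T$ tosses, or all of them if there are fewer. It answers $1$ exactly when this average exceeds $p(\theta_{<j})+B^{-j}/2$. It needs two counts up to $T$ and $\mathrm{poly}(n)$ states for bookkeeping, so $T^3$ memory states suffice.

\begin{lemma}[Coin Estimates]\label{lem:coin}
Under $\pi_\theta$, each round fails with conditional probability at most $\zeta$. Under any strategy, consider a real round of level $j$, or a decoy of level $j$ with $z=\theta_j$. The probability that $\ell_t$ leaves $[1/2,2]$ before a wrong digit is submitted is at most $\zeta$.
\end{lemma}

First ignore the horizon. The expected number of epochs is at most $1/\omega$. An epoch has at most $n^2$ rounds, each with at most $kB^{2n}$ tosses in expectation, and each toss takes $O_d(nm)$ instructions. So an epoch takes at most $T^2$ instructions in expectation.

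By Lemma~\ref{lem:audit}, ejection has probability at most $(2\kappa+1)\eta T^2/\omega=(2\kappa+1)/T$. By Lemma~\ref{lem:coin} and \eqref{eq:small}, death has probability at most $n^2\zeta w/\omega\le1/T$. By \eqref{eq:choice}, the expected number of steps is at most
\[
(\kappa m+1)\lambda^{\kappa m}\,T^2/\omega\le\lambda^{\kappa m+2}H^{2/3}\le H/\lambda .
\]
Markov's inequality now gives $v_\theta^{\pi_\theta}\ge1-(2\kappa+2)/T-1/\lambda\ge0.99$. \qed

\subsection{One Episode Reveals Almost Nothing}

Let $P_\theta^\pi$ be the law of the visible trajectory of $\pi$ in $\M_\theta$. Let $Q^\pi$ be its law when the machine starts dead. Then $Q^\pi$ does not depend on $\theta$ and never pays a reward.

\begin{lemma}[One Episode]\label{lem:episode}
For every policy $\pi$, we have $2^{-n}\sum_\theta\TV(P_\theta^\pi,Q^\pi)\le2^{1-n}$.
\end{lemma}

\begin{proof}
Fix $\theta$ and $\pi$, and write $Q=Q^\pi$.

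\paragraph{Step 1: ideal executions.}
Attach an \emph{ideal execution} to each epoch. It agrees with the actual epoch until just before the first violation, ejection, or the end of the horizon. From there it completes the program with correct counters, input bits $0$ and fresh coins.

The policy and the audit have no access to the program's secret variables except through its outputs. By Lemma~\ref{lem:audit}, they therefore form a strategy for the ideal execution. This strategy depends only on the visible history before the epoch. Write $\PP_0^e$ and $\PP_1^e$ for the resulting conditional laws in epoch $e$. Below, $X$, $F$ and $c$ refer to the ideal execution. The event $V$ that the actual epoch has a violation is determined by the view.

Call an epoch \emph{bad} if it is graded and $X\cup V$ occurs. Call it \emph{counted} if it starts with the machine alive and no earlier epoch is bad. Let $\sum'$ denote summation over counted epochs.

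A counted graded epoch with $F>0$ kills the machine, has a violation, or is cut short by ejection or the horizon. In each case no later epoch is counted. Since $F\le n$,
\begin{equation}\label{eq:budget}
\E\,{\sum_e}'\,w\,\E_1^eF\le n .
\end{equation}

\paragraph{Step 2: bad epochs are unlikely.}
Let $\beta$ be the probability that some epoch is bad. The first bad epoch is counted. Lemma~\ref{lem:audit} gives $(1-w)\,\E\sum'_e\PP_0^e(V)\le1/(wT)$. Using \eqref{eq:mask}, \eqref{eq:leak}, \eqref{eq:budget} and \eqref{eq:small},
\begin{equation}\label{eq:bad}
\beta\le\E\,{\sum_e}'\,w\big[\PP_1^e(X)+2\PP_0^e(V)\big]
\le\frac{48n}T+\frac{n^2\zeta w}{\omega}+\frac4T\le\frac{53n}T .
\end{equation}

\paragraph{Step 3: the trajectory without its payment.}
Let $\xi$ be the visible trajectory with the payment erased, and let $\xi_e$ be its part in epoch $e$. Under $Q$, the conditional law of $\xi_e$ is given by $\PP_0^e$. Define
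\[
L_e=\PP_1^e(\xi_e,\ \text{epoch $e$ is not bad})\,\big/\,\PP_0^e(\xi_e).
\]
By \eqref{eq:mask}, the numerator vanishes whenever the denominator does, and $0\le L_e\le2$. The conditional mean of $L_e$ under $Q$ is $1-\beta_e$, where $\beta_e=\PP_1^e(X\cup V)$.

Define two densities:
\[
Y_e=\frac{P_\theta^\pi(\xi_{\le e},\ \text{no bad epoch up to }e)}{Q(\xi_{\le e})},
\qquad
Z_e=\frac{P_\theta^\pi(\xi_{<e},\ \text{epoch $e$ is counted})}{Q(\xi_{<e})} .
\]
If the episode has already ended, set $Z_e=0$, $L_e=1$ and $\beta_e=0$. A dead machine runs only ungraded epochs. Hence $Y_0=Z_1=1$ and
\[
Y_e=Y_{e-1}+wZ_e(L_e-1),\qquad Z_{e+1}\le Z_e\big(1+w(L_e-1)\big).
\]
The last factor has conditional second moment at most $1+w^2$. There are at most $H$ epochs, so $\E_QZ_e^2\le(1+w^2)^H\le2$. Now write
\[
Y_H-1=\sum_e wZ_e(L_e-1+\beta_e)-\sum_e wZ_e\beta_e .
\]
The first sum is a $Q$-martingale with variance at most $2w^2H\le2/T^2$. The second sum is nonnegative and has $Q$-expectation $\beta$. The density of $\xi$ under $P_\theta^\pi$ is at least $Y_H$. Thus the total variation distance $D$ between the two laws of $\xi$ satisfies
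\begin{equation}\label{eq:D}
D\le\E_Q|Y_H-1|\le\frac2T+\beta\le\frac{55n}T .
\end{equation}

\paragraph{Step 4: payment requires a correct guess.}
Let $N=\lceil1/(\omega T)\rceil$. The machine stops during the first $N$ epochs with probability at most $2/T$. If more than $N/2$ of these epochs are completed without a violation and have the same claim, call that claim $\hat\theta$. Otherwise put $\hat\theta=\bot$. Then $\hat\theta$ is a function of $\xi$ that does not involve $\theta$.

Let $W$ be the number of counted epochs that have a violation or have $c\ne\theta$. By \eqref{eq:mask}, the conditional probability of $c\ne\theta$ in a counted epoch is at most $2\PP_1^e(c\ne\theta)$. Lemma~\ref{lem:audit}, \eqref{eq:claim} and \eqref{eq:budget} give
\[
\E W\le\frac1{wT}+\frac{8n\Lambda^n}w\le\frac{9n\Lambda^n}w,
\qquad\text{so}\qquad
\Pr(W\ge N/2)\le\frac{18n\Lambda^n\omega T}{w}=\frac{18n}T .
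\]
Suppose the agent is paid after epoch $N$ and no epoch is bad. Then the first $N$ epochs are all completed and counted, so either $\hat\theta=\theta$ or $W\ge N/2$. Consequently
\[
v_\theta^\pi\le\frac2T+\beta+\frac{18n}T+D+Q(\hat\theta=\theta).
\]
When the reward is zero, $\xi$ determines the visible trajectory. Together with \eqref{eq:bad} and \eqref{eq:D}, this gives
\[
\TV(P_\theta^\pi,Q)\le D+v_\theta^\pi\le Q(\hat\theta=\theta)+\frac{183n}T .
\]
Finally, average over $\theta$. We have $\sum_\theta Q(\hat\theta=\theta)\le1$ and $183n/T\le2^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}(ii) and Theorem~\ref{thm:eval}}

Consider a collection scheme that runs $K'$ episodes with policies $\pi_1,\dots,\pi_{K'}$. Let $\mathbf P_\theta$ and $\mathbf Q$ be the laws of its data in $\M_\theta$ and in the dead machine. Couple the two runs optimally, one episode at a time, until they first differ. This gives
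\[
\TV(\mathbf P_\theta,\mathbf Q)\le\sum_{i=1}^{K'}\E_{\mathbf Q}\,\TV(P_\theta^{\pi_i},Q^{\pi_i}).
\]
Under $\mathbf Q$, the policies do not depend on $\theta$. So Lemma~\ref{lem:episode} implies
\begin{equation}\label{eq:many}
2^{-n}\sum_\theta\TV(\mathbf P_\theta,\mathbf Q)\le K'2^{1-n}.
\end{equation}
By \eqref{eq:n}, every $K\le\exp((\log H)^{1/2-\gamma})$ satisfies $(2K+1)2^{1-n}\le0.01$ once $H$ is large.

For Theorem~\ref{thm:opt}(ii), run $\hat\pi$ as episode $K+1$. This episode is never paid under $\mathbf Q$. By \eqref{eq:many}, the average over $\theta$ of $\E\,v_\theta^{\hat\pi}$ is at most $(K+1)2^{1-n}\le0.01$.

For Theorem~\ref{thm:eval}, draw $\theta$ and $\theta'$ independently and uniformly. By \eqref{eq:many}, the triangle inequality and Lemma~\ref{lem:episode},
\[
\E\big[\TV(\mathbf P_\theta,\mathbf P_{\theta'})+v_{\theta'}^{\pi_\theta}\big]\le(2K+1)2^{1-n}\le0.01 .
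\]
Choose a pair for which the bracket is at most $0.01$, and take $\pi=\pi_\theta$. \qed

\section{Proof for Finite-Memory Policies}\label{app:memory}

Fix a controller in $\Pi_M$. The pair $y_h=(s_h,q_h)$ is a homogeneous Markov chain with at most $SM$ states. Let $V_h(y)$ be the expected reward from step $h$ onward given $y_h=y$, with $V_{H+1}=0$, and let $v=\E V_1(y_1)$. Put $D_h=r(o_h)+V_{h+1}(y_{h+1})-V_h(y_h)$.

\begin{lemma}\label{lem:variation}
For any nonnegative rewards, $\sum_h\E|D_h|\le2SMv$.
\end{lemma}

\begin{proof}
By homogeneity, $V_h(y)$ is nonincreasing in $h$. Fix $y$ and condition on $y_h=y$. Let $\sigma$ be the time of the next visit to $y$, or $H+1$ if there is none. Define
\[
G_h=\sum_{t=h}^{\sigma-1}r(o_t),\qquad G_h'=V_h(y)-V_\sigma(y).
\]
Both are nonnegative, and by the Markov property they have the same mean. Moreover, $D_h$ is the conditional expectation of $G_h-G_h'$ given $(o_h,y_{h+1})$. Hence $\E[\,|D_h|;\,y_h=y]\le2\E[G_h;\,y_h=y]$. The excursions from $y$ are disjoint, so the sum over $h$ is at most $2v$. Now sum over $y$.
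\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\alpha=\epsilon/(48SM)$ and $\nu=\epsilon/(32S^2H^2)$. Partition $[0,1]$ using $[0,\nu]$ and the intervals $(\nu(1+\alpha)^i,\nu(1+\alpha)^{i+1}]$, $i\ge0$. Put two POMDPs in the same cell if their corresponding entries of $P$ and $\mu$ lie in the same intervals. There are at most $2S^4$ entries, so the number of cells satisfies the stated bound on $L$.

Take two POMDPs in one cell, both satisfying Assumption~\ref{ass:reward}. Interpolate linearly between them with a parameter $\tau\in[0,1]$. Entrywise, $|\dot P|\le\alpha P_\tau+\nu$ and $|\dot\mu|\le\alpha\mu_\tau+\nu$. Along the path, all values lie in $[0,H]$.

Differentiate the value $v(\tau)$ of a fixed controller. The rows of $\dot P$ sum to zero, so we may subtract $V_h(y_h)$ from the continuation value in the term for step $h$. With Lemma~\ref{lem:variation}, this gives
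\[
|v'(\tau)|\le\alpha\Big(v(\tau)+\sum_h\E|D_h|\Big)+2\nu S^2H^2\le\frac\epsilon{16}\,v(\tau)+\frac\epsilon{16}.
\]
Since $v(0),v(1)\le1$, Gr\"onwall's inequality yields $|v(1)-v(0)|\le\epsilon/4$.

In each cell that contains a POMDP satisfying Assumption~\ref{ass:reward}, choose one such POMDP and list its best controller in $\Pi_M$. The list then contains an $\epsilon/2$-optimal controller for the true POMDP. By Hoeffding's inequality, with probability at least $1-\delta$ all average returns are within $\epsilon/4$ of their means. The theorem follows.
\end{proof}

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:epoch}}

Condition on everything before the start of a round of level $j$. Let $\mathsf R$ be the law of the round given that it is real. Let $\mathsf D$ be its law given that it is a decoy with $z=\theta_j$. In a graded epoch, these cases have probabilities $\Lambda^{-j}$ and $(1-\Lambda^{-j})/2\ge1/3$.

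Ticks and challenges have the same law in both cases, and the inputs are determined by the view. So, until a wrong digit is submitted, the likelihood ratio of $\mathsf R$ to $\mathsf D$ is $\ell_t$. In particular,
\begin{equation}\label{eq:compare}
\tfrac12\mathsf D\le\mathsf R\le2\mathsf D\qquad\text{on unspoiled transcripts, partial or complete.}
\end{equation}

\paragraph{Proof of \eqref{eq:mask}.}
The probability of a view factorizes over its rounds. In an ungraded epoch, a round contributes $\frac12(\mathsf D+\mathsf D')$, where $\mathsf D'$ is the law of the other decoy. In a graded epoch restricted to the complement of $X$, it contributes
\[
\frac{1-\Lambda^{-j}}2(\mathsf D+\mathsf D')+\Lambda^{-j}\,\mathsf R\cdot\mathbf 1\{\text{unspoiled}\}.
\]
By \eqref{eq:compare}, this is between $1-1/\Lambda$ and $1+4/\Lambda$ times the ungraded factor. There are at most $n^2$ rounds, so the product of these ratios lies in $[1/2,2]$.

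\paragraph{Proof of \eqref{eq:leak} and \eqref{eq:claim}.}
Work under $\PP_1$. Call $\textsc{Round}(j,b)$ \emph{false} if $b\ne\theta_j$. Let $\phi_j$ be the expected number of false rounds of level $j$. Let $g_j$ be the expected number of rounds of level $j$ in which a wrong digit is submitted. Set
\[
\Phi=\sum_j\Lambda^{-j}\phi_j,\qquad\Gamma=\sum_j\Lambda^{-j}g_j .
\]

The first wrong digit of a round is challenged with probability $1/T$, and this starts a false round of lower level. Hence $g_j\le T\sum_{i<j}\phi_i$. Since $\Lambda=T^2$,
\begin{equation}\label{eq:gamma}
\Gamma\le T\sum_i\phi_i\sum_{j>i}\Lambda^{-j}\le\frac{2\Phi}T .
\end{equation}

For a given round, let $\rho=\mathsf D(\text{a wrong digit is submitted})$. The case $\mathsf D$ has probability at least $1/3$. So the expected sum of $\rho$ over all rounds of level $j$ is at most $3g_j$.

Now consider a false round, and let $G$ be the event that it reaches its answer unspoiled. It reads at most $nkB^{2n}$ digits in expectation, so it is challenged with probability at most $1/8$. By Lemma~\ref{lem:coin}, $\mathsf D(G)\ge7/8-\zeta-\rho\ge3/4-\rho$. The answer $\theta_j$ fails in the real case, and the other answer fails in the case $\mathsf D$. By \eqref{eq:compare}, the round therefore fails with probability at least
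\[
\tfrac13\mathsf D(G,\hat z\ne\theta_j)+\Lambda^{-j}\mathsf R(G,\hat z=\theta_j)
\ge\tfrac12\Lambda^{-j}\mathsf D(G)\ge\tfrac12\Lambda^{-j}\big(\tfrac34-\rho\big).
\]
Summing over false rounds and using \eqref{eq:gamma},
\begin{equation}\label{eq:fail}
\E_1F\ge\tfrac38\Phi-\tfrac32\Gamma\ge\tfrac14\Phi .
\end{equation}

A wrong claim starts a false round. So $\PP_1(c\ne\theta)\le\sum_j\phi_j\le\Lambda^n\Phi$, and \eqref{eq:fail} gives \eqref{eq:claim}.

Finally, a real round is first spoiled either by $\ell_t$ or by a wrong digit. The first case has $\mathsf R$-probability at most $\zeta$, by Lemma~\ref{lem:coin}. The second has $\mathsf R$-probability at most $2\rho$, by \eqref{eq:compare} applied just before that digit. Hence $\PP_1(X)\le6\Gamma+n^2\zeta$. Together with \eqref{eq:gamma} and \eqref{eq:fail}, this gives \eqref{eq:leak}. \qed

\subsection{Proof of Lemma~\ref{lem:audit}}

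Suppose the first executed frame of an epoch is not a violation. Then each barred letter occurs at least $m$ times and $|f|\le\kappa m$. So each barred letter occurs exactly $m$ times and no other letter occurs, which is truthful.

Next suppose $f'$ is truthful and $f$ is not a violation. For every letter,
\[
f_u\ge m-f'_{\bar u}+\Delta_u=f'_u+\Delta_u .
\]
The right sides sum to $\kappa m\ge|f|$. So equality holds for every letter, and $f$ is truthful.

Now consider a submitted frame that would be a violation if it were executed. If $|f|>\kappa m$, it is executed with probability at most $\lambda^{-\kappa m-1}$, and causes ejection with probability at least $\eta\lambda^{-\kappa m}$. If some $t_u<m$, then acceptance is followed by ejection with probability at least $\eta\lambda$. In both cases
\[
\Pr(\text{ejection})\ge\eta\lambda\,\Pr(\text{execution}).
\]
Ejection occurs at most once. Summing over frames bounds the expected number of violations by $1/(\eta\lambda)=1/(wT)$.

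A truthful frame takes $\kappa m+1$ steps, and is submitted at most $\lambda^{\kappa m}$ times in expectation. Over these attempts, step 1 ejects with probability at most $\eta$. Each $t_u$ equals $m$ or $\infty$, so step 3 ejects with probability at most $2\kappa\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:coin}}

Put $s=B^{-j}$. All biases lie in $[1/2,3/4]$, and $|p(\theta)-p(\theta_{\le j})|\le2s/B$. Challenges only cut a round short, so we may ignore them. The number $N$ of tosses is then a sum of $k$ independent geometric variables with success probability $s^2$. Until a wrong digit is submitted, the tosses can be taken from an i.i.d.\ sequence independent of $N$.

Under $\pi_\theta$, the bias lies on the correct side of the threshold by at least $s/4$. By Hoeffding's inequality, the round fails with probability at most
\[
\E\,e^{-\min(N,T)s^2/8}\le\Big(\frac{s^2}{e^{s^2/8}-1+s^2}\Big)^k+e^{-Ts^2/8}\le(8/9)^k+e^{-nk}\le\zeta .
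\]

For the second statement, a Chernoff bound gives $\Pr(N>4k/s^2)\le e^{-k}$. The increments of $\log\ell_t$ have absolute value at most $8s/B$. Under either law, their mean is plus or minus a KL divergence between the two coins, and so has absolute value at most $22s^2/B^2$. Over $4k/s^2$ tosses, the total drift is at most $88k/B^2\le0.1$ in absolute value.

By Hoeffding's maximal inequality, the centered sum leaves $[-1/2,1/2]$ during these tosses with probability at most $2\exp(-B^2/(2048k))$. Since $0.6<\log2$, the probability in question is at most $e^{-k}+2e^{-n^5/2048}\le\zeta$. \qed

\end{document}
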